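# The Price of Support Shift: Robust Nash Equilibria Without Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributionally robust Markov game (DRMG) with total variation (TV) uncertainty, the worst-case environment can reach states that never appear in training. This *support shift* forces regret that is linear in the number of episodes, and it is usually excluded by assumption. We determine how much it costs per episode. For stationary games with horizon $H$, radius $\rho$ and fixed state and action spaces, the minimax cost is $\Theta(\min\{\rho H^2,H\})$ for Markov policies and $\tilde\Theta(\min\{\rho H^2,\sqrt{H/\rho}\})$ for policies with memory. The square-root bound uses no training data: one policy profile is an approximate robust Nash equilibrium of every general-sum game of the given size. Among $f$-divergences, such a profile exists exactly for those that permit support shift. Two further costs are specific to games. The gap cannot be both sublinear in $H$ by a fixed power and polynomial in the number of agents, and a learner with a small gap must sometimes play far from the Pareto frontier.

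## 1 Introduction

DRMGs model agents that train in one environment and are evaluated in the least favorable nearby one. Farhat et al. (2026) study how to learn their equilibria from $K$ episodes of interaction with the training environment. Following the single-agent result of Lu et al. (2024), they identify support shift as the main obstacle under TV uncertainty. They state an $\Omega(\rho K\min\{H,\prod_iA_i\})$ regret lower bound, and they obtain sublinear regret by assuming that every agent has absorbing failure states.

Without failure states, some equilibrium gap survives any amount of training, and its size matters. Returns are of order $H$, so a gap of order $H$ makes the guarantee nearly vacuous, while a gap of order $\sqrt H$ vanishes per step.

The "Initial Shock" game of Farhat et al. suggests that the smaller order may be possible. There, a shock moves the agents to an unseen state, and they search for a secret exit during the rest of the episode. Agents with memory could use that time to learn.

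Learning after a shock is unlike ordinary exploration. An adversary generates the transitions and can hide the nominal model forever. Each agent is evaluated against a different adversary. The learning procedure must also withstand deviations by an agent who knows the true model. We therefore ask:

***How close to a robust equilibrium can agents play in parts of a game that they have never seen?***

Our contributions are as follows.

**A Universal Robust Equilibrium.** We construct one profile whose robust Nash gap is $\tilde O(SA\sqrt{H/\rho})$ in every stationary TV-DRMG with $S$ states and $A$ joint actions (Theorem 4). It knows neither the rewards nor the transitions. No such profile exists for KL uncertainty or for non-robust games (Corollary 6). Support shift thus obstructs learning across episodes while making equilibrium play within one episode possible.

**The Price of Support Shift.** We prove lower bounds that match in $H$ and $\rho$, up to logarithms, with and without memory (Theorem 1 and Corollary 5). With memory, the rate is largest at $\rho\asymp1/H$ and then decreases as uncertainty grows.

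**Hardness Specific to Games.** The gap can remain $\Omega(H/m)$ for horizons superpolynomial in the number $m$ of agents (Theorem 2). Moreover, a small gap can force every agent to lose $\Omega(\rho H)$ relative to an equilibrium of informed agents (Theorem 3).

## 2 Problem Formulation

### 2.1 Distributionally Robust Markov Games

A stationary DRMG has $m$ agents, a state space $\mathcal S$ of size $S$, action sets $\mathcal A_i$ of size $A_i$, and horizon $H$. Write $\mathcal A=\prod_i\mathcal A_i$, $A=\prod_iA_i$ and $z=(s,\mathbf a)$. Agent $i$ has a reward function $r_i:\mathcal S\times\mathcal A\to[0,1]$ and nonempty compact uncertainty sets $\mathcal P_i(z)\subseteq\Delta(\mathcal S)$. We put $\sigma_{i,z}[v]=\min_{Q\in\mathcal P_i(z)}Qv$, where $Qv=\sum_sQ(s)v(s)$.

The main examples are the balls $\{Q:D_f(Q\|P^\star(\cdot|z))\le\rho_i\}$ around a nominal kernel $P^\star$, where

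$$D_f(Q\|P)=\sum_{s:P(s)>0}P(s)f\Big(\frac{Q(s)}{P(s)}\Big)+f'(\infty)\sum_{s:P(s)=0}Q(s).$$

Here $f$ is convex and lower semicontinuous on $[0,\infty)$, finite on $(0,\infty)$, and zero at $1$, and $f'(\infty)=\lim_{x\to\infty}f(x)/x$.

**Definition 1 (Shifting sets).** The sets $\mathcal P_i$ are *$\kappa_i$-shifting*, with $\kappa_i\in(0,1]$, if for every $z$ and $s'$ some $Q\in\mathcal P_i(z)$ has $Q(s')\ge\kappa_i$.

TV balls of radius $\rho_i\in(0,1]$ are $\rho_i$-shifting.

**Robust Value Functions.** States, joint actions and realized rewards are publicly observed. A policy $\pi_i$ maps the history of the current episode to $\Delta(\mathcal A_i)$, and agents randomize independently. A *nature* $\nu$ for agent $i$ sees the history and the current joint action, and chooses the law of $s_{t+1}$ from $\mathcal P_i(z_t)$. Define

$$V_i^\pi(s_1)=\inf_\nu\mathbb E_{\pi,\nu}\sum_{t=1}^Hr_i(z_t),\qquad V_i^{\dagger,\pi_{-i}}(s_1)=\sup_{\pi_i'}V_i^{\pi_i'\times\pi_{-i}}(s_1).$$

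For Markov profiles these are the usual robust values, by robust dynamic programming (Iyengar, 2005).

**Solutions to DRMGs.** The robust Nash gap is $\mathrm{gap}(\pi,s_1)=\max_i\{V_i^{\dagger,\pi_{-i}}(s_1)-V_i^\pi(s_1)\}$. The deviation may depend on the true game.

**Online Learning in DRMGs.** The rewards and $P^\star$ are unknown. In episode $k$, a learner executes a profile $\pi^k$ under $P^\star$ from a fixed state $s_1$. Its regret is $\mathrm{Regret}(K)=\sum_{k\le K}\mathrm{gap}(\pi^k,s_1)$.

**Definition 2 (Price of support shift).**

$$\mathrm{Price}=\limsup_{K\to\infty}\ \inf_{\mathcal{ALG}}\ \sup_{G}\ \frac{\mathbb E[\mathrm{Regret}(K)]}{K},$$

where $G$ ranges over stationary TV-DRMGs with given $m,S,(A_i),H$ and all radii equal to $\rho$. We write $\mathrm{Price}_{\rm Markov}$ when every $\pi^k$ must be Markov.

## 3 Audited Nash Play

Our profile, *Audited Nash Play* (ANP), does not estimate $P^\star$. It tests claims about the reward per step that each agent is entitled to, and it honors all surviving claims at once. Its inputs are $S$, $(A_i)$, $H$ and $(\kappa_i)$. Put $\iota=\log(3mH^3)$. Every tie is broken by a fixed rule.

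> **Algorithm 1: ANP**
>
> 1. Start an auditor for each agent (Stage 1).
> 2. At each step, play the joint action prescribed in Stage 2 and update the auditors.
> 3. At the first deviation, let $i$ be the lowest-indexed deviator. Run Stage 3 against $i$ for the remaining steps.

### 3.1 Algorithm Design

**Stage 1: Auditing.** A *valuation* is a monotone map $\mathrm{val}:\mathbb R^{\mathcal A}\to\mathbb R$ with $\mathrm{val}(0)=0$ and $\mathrm{val}(y+c\mathbf 1)=\mathrm{val}(y)+c$. An *auditor* is given a valuation and an integer $D\ge1$. It observes at most $H$ transitions $(z_t,r_t,s_{t+1})$ with $r_t\in[0,1]$.

A *certificate* is a pair $\theta=(\psi,q)$ with $\psi\in[0,D]^{\mathcal S}$ and $q\in[0,1+\max\psi]^{\mathcal S\times\mathcal A}$. Its *gain* is

$$g(\theta)=\min_s\{\mathrm{val}(q(s,\cdot))-\psi(s)\}.$$

Taking $s$ to maximize $\psi$ shows that $g(\theta)\le1$. The certificate is *valid* if $\mathbb E[r_t+\psi(s_{t+1})\mid\text{past},z_t]\ge q(z_t)$ for all $t$. For any $v\in\mathbb R^{\mathcal S}$, validity implies that the conditional mean of $r_t+v(s_{t+1})$ is at least $y_\theta(z_t,v)$, where

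$$y_\theta(z,v)=\min\{r+Qv:\ r\in[0,1],\ Q\in\Delta(\mathcal S),\ r+Q\psi\ge q(z)\}.\tag{1}$$

Let $\Theta$ be the finite set of certificates with entries in $H^{-1}\mathbb Z$. Set

$$B=D+1,\quad N=4SA(1+\log_2|\Theta|),\quad J=\big\lceil\sqrt{H/(BN)}\big\rceil,\quad\Lambda=\{2BJ/j:j\in[J]\}.$$

The *levels* are $0,1/J,\dots,(J-1)/J$. All members of $\Theta$ start alive. The auditor alternates between two operations.

*Planning.* Take the largest positive level $g$ for which $\mathcal C=\{\theta\text{ alive}:g(\theta)>g\}$ is nonempty. Let $\ell\in\{1,2,4,\dots\}$ be largest with $|\mathcal C|>2SA(\ell-1)$. Let $Y(z,v)$ be the $(2\ell-1)$-th largest of the numbers $y_\theta(z,v)$, $\theta\in\mathcal C$. Lemma 10 provides $v\in[0,D]^{\mathcal S}$ such that $y(z):=Y(z,v)\in[0,B]$ satisfies

$$\mathrm{val}(y(s,\cdot))\ge g+v(s)\quad\text{for all }s.\tag{2}$$

The current *plan* is $(g,v,y)$. If no positive level is available, the auditor uses $(0,0,0)$ from then on and stops testing.

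*Testing.* At step $t$, choose a set $W_t$ of $\ell$ alive members of $\mathcal C$ with $y_\theta(z_t,v)\ge y(z_t)$, using only $z_t$ and the past. For $M\in\Lambda$, put

$$e_t(M)=\frac{M-r_t-v(s_{t+1})}{M-y(z_t)},\qquad c_t(M)=\frac{M-y(z_t)}{M-g-v(s_t)}.\tag{3}$$

Both ratios lie in $[1/2,2]$. Kill $\theta$ if, for some $\tau\le t$ and $M\in\Lambda$,

$$\sum_{u\in[\tau,t]:\,\theta\in W_u}\log e_u(M)\ge\iota.$$

Plan again as soon as at least $\ell$ members of $\mathcal C$ have died. Until then, at least $\ell$ of the top $2\ell-1$ certificates at each $z$ are alive, so $W_t$ exists.

Agent $i$'s auditor uses the rewards $r_i(z_t)$, the parameter $D_i=\lceil1/\kappa_i\rceil$, and the minmax valuation

$$\mathrm{val}_i(y)=\min_{x_{-i}\in\prod_{j\ne i}\Delta(\mathcal A_j)}\ \max_{a_i}\ \mathbb E_{\mathbf a_{-i}\sim x_{-i}}\,y(a_i,\mathbf a_{-i}).$$

**Stage 2: Choice of the Joint Action.** For each agent $i$ and each $M$ in its auditor's set $\Lambda$, let

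$$\Phi_{i,M}(0)=0,\qquad\Phi_{i,M}(t)=\big(1+\Phi_{i,M}(t-1)\big)\,c_{i,t}(M).$$

Given the history up to $s_t$, the ratio $c_{i,t}(M)$ is a known function of $\mathbf a_t$. The prescribed joint action minimizes $\sum_{i,M}\Phi_{i,M}(t)$. It is determined by the public history, so deviations are detected immediately.

**Stage 3: Response to a Deviation.** The other agents start a fresh auditor with rewards $1-r_i(z_t)$, parameter $D_i$, and valuation

$$\widetilde{\mathrm{val}}_i(y)=-\mathrm{val}_i(-y)=\max_{x_{-i}}\min_{a_i}\mathbb E\,y(a_i,\mathbf a_{-i}).$$

At each step they play a product strategy attaining this maximum for $y(s_t,\cdot)$. Agent $i$ is prescribed an arbitrary action.

## 4 Hardness of Online Learning

In each construction, the initial state is absorbing under $P^\star$, so training reveals nothing about the other states. The proofs are in Appendix B. The letter $c$ denotes a positive absolute constant.

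### 4.1 Hardness in the Horizon and the Radius

**Theorem 1.** Let $S\ge2$, $\max_iA_i\ge2$, $H\ge8$ and $0<\rho\le1/8$. Even with known rewards,

$$\mathrm{Price}_{\rm Markov}\ge c\min\{\rho H^2,H\},\qquad\mathrm{Price}\ge c\min\Big\{\rho H^2,\ H,\ \sqrt{S\max_iA_i\,H/\rho}\Big\}.$$

### 4.2 Hardness in the Number of Agents

The first bound above implies the $\Omega(\rho K\min\{H,A\})$ bound of Farhat et al. (2026) for Markov policies, and it needs only two actions.

Their Initial Shock family does not itself become harder with more agents. Under uniform play, a deviator can find the exit only if all the others guess their coordinates correctly. The Nash gap is therefore at most $\rho H^2\max_iA_i/A$. A different construction shows that a curse of multi-agency does occur.

**Theorem 2.** For infinitely many $m$, there are action sets of size at most $m$ such that, with $S=2$,

$$\mathrm{Price}\ge cH/m\qquad\text{whenever }10/\rho\le H\le2^{cm^{1/3}}.$$

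Hence no upper bound of the form $\mathrm{poly}(m,S,\max_iA_i,1/\rho)\,H^{1-\alpha}$ holds with $\alpha>0$.

### 4.3 Hardness of Efficient Play

For one agent, a small gap means a nearly optimal return. For two agents, a small gap can force a poor return.

**Theorem 3.** Let $0<\rho\le1/28$ and $H\ge4/\rho^2$. There is a family of TV-DRMGs with two agents, three states, three actions per agent and known rewards that has the following property. If a learner has $\mathbb E[\mathrm{Regret}(K)]\le\rho HK/2$ throughout the family, then some game in it has a profile $\pi^\circ$ with gap at most $2+1/\rho$ and

$$V_i^{\pi^\circ}(s_1)\ge\frac1K\sum_{k=1}^K\mathbb E\,V_i^{\pi^k}(s_1)+\frac{\rho H}2-1\qquad\text{for both agents }i.$$

## 5 Theoretical Guarantees

The proofs are in Appendix C.

### 5.1 Equilibrium Gap of ANP

**Theorem 4 (Universal robust equilibrium).** Let $\pi$ be ANP. In every stationary DRMG with $\kappa_i$-shifting uncertainty sets, for every agent $i$ and initial state $s_1$,

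$$V_i^{\dagger,\pi_{-i}}(s_1)-V_i^\pi(s_1)=O\big(SA\sqrt{H/\kappa_i}\;\iota^{5/2}\big).$$

The proof has three ingredients.

1. Nature can relocate the system. Each agent therefore has a state-independent minmax reward per step, $w_i$, and the current state affects its total minmax value by $O(1/\kappa_i)$.
2. The agents may never identify $w_i$, but conforming play gives agent $i$ nearly $w_i$ per step on *every* time interval, against all of its natures.
3. When a deviation is evaluated, nature opposes the deviator. With this help, the others learn to hold the deviator to nearly $w_i$.

### 5.2 Regret Bound for Total Variation

**Corollary 5.** Fix $m$, $S$ and $(A_i)$. In the range of Theorem 1,

$$\mathrm{Price}_{\rm Markov}=\Theta\big(\min\{\rho H^2,H\}\big),\qquad\mathrm{Price}=\tilde\Theta\big(\min\{\rho H^2,\sqrt{H/\rho}\}\big),$$

where $\tilde\Theta$ hides powers of $\log H$.

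### 5.3 General Divergences and Subgame Perfection

**Corollary 6.** Fix $f$, positive radii, $S\ge3$, and action sets with $\max_iA_i\ge2$. There is a profile for each $H$ with gap $o(H)$, uniformly over all stationary $f$-divergence DRMGs of this size, if and only if $f'(\infty)<\infty$.

Thus universal equilibria exist for TV, squared Hellinger and reverse KL balls, but not for KL or $\chi^2$ balls.

The threat in Stage 3 need not be credible. It can be made approximately credible at a slower rate.

**Corollary 7.** Let $\kappa=\min_i\kappa_i$. There is one profile whose robust Nash gap is $\tilde O((SAH)^{2/3}\kappa^{-1/3})$ after *every* history of every game covered by Theorem 4.

## 6 Comparison with Prior Works and Discussion

**Table 1.** Regret per episode as $K\to\infty$, under TV uncertainty.

| Work | Assumption | Policies | Bound |
|---|---|---|---|
| Lu et al. (2024) | one agent | Markov | $\Omega(\rho H)$ |
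| Farhat et al. (2026) | none | Markov | $\Omega(\rho\min\{H,A\})$ |
| Farhat et al. (2026) | failure states | Markov | $0$ |
| **This work** | stationary | Markov | $\Theta(\min\{\rho H^2,H\})$ |
| **This work** | stationary | with memory | $\tilde O(\min\{\rho H^2,H,SA\sqrt{H/\rho}\})$ |
| **This work** | stationary | with memory | $\Omega(\min\{\rho H^2,H,\sqrt{S\max_iA_i\,H/\rho}\})$ |

Recent guarantees for DRMGs use failure states (Zhou & Wei, 2026), a bounded decoupling coefficient (Ghosh et al., 2026), a different interaction protocol (Gai & Shi, 2026), or a generative model (Wang, 2026). To our knowledge, Theorem 4 is the first equilibrium gap sublinear in $H$ at fixed radius under unrestricted support shift.

Stationarity is necessary. Farhat et al. allow kernels to depend on the step, and in that larger class memory does not improve the worst-case rate (Appendix B.1). Our proof also uses public rewards and a nature that can react to deviations. The dependence on $S$ and $A$ is not tight, and ANP is not computationally efficient.

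## 7 Conclusion

Support shift leaves an equilibrium gap that no amount of training removes. In stationary games with $\rho H\ge1$, memory reduces this gap from order $H$ to order $\sqrt{H/\rho}$, up to logarithms, with no data at all. The sharp dependence on the action spaces remains open, as does the optimal exponent under subgame perfection.

## A Related Works

**Equilibria of Unknown Games.** Brafman and Tennenholtz (2004) require learning algorithms themselves to be in equilibrium, and achieve this in repeated games with perfect monitoring. Belief-free and ex post equilibria are related notions (Hörner & Lovo, 2009; Fudenberg & Yamamoto, 2010). In these works the unknown environment is fixed. Here an adaptive adversary controls the evidence, and the nominal game may contain irreversible traps. Trigger strategies, and one-shot equilibria of minmax continuation values, are standard tools for known stochastic games (Dutta, 1995; Solan & Vieille, 2002).

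**Learning Against Nature.** Lim et al. (2013) and Appel and Kosoy (2025) study a single learner facing adversarial transitions. Our auditor borrows from the latter the idea of betting on partial specifications of the environment, and combines it with halving (Littlestone, 1988). The equilibrium argument additionally needs minmax valuations and a guarantee on all intervals. Wang and Si (2026) use sequential tests within robust policies for known uncertainty sets. The quantity $\Phi$ is the Shiryaev–Roberts statistic. The $1/\rho$ span bound for TV is standard (Shi et al., 2024).

**Lower Bounds.** Theorem 1 adapts the two-state instance of Jaksch et al. (2010). The referee in Theorem 2 extends the kibitzer of Borgs et al. (2010). Theorem 3 is similar in spirit to the bargaining impossibility of Myerson and Satterthwaite (1983).

## B Hardness of Multi-Agent Online Learning

Within each family below, the training data have the same law in every game. Hence so does the profile executed in a uniformly random episode.

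### B.1 Proof of Theorem 1

Assume $A_1=\max_iA_i$. Put $n=S-1$, $\delta=\max\{\rho,1/H\}\le1/8$ and $\mu=\rho/\delta=\min\{1,\rho H\}$. Let $0<\varepsilon\le\delta$.

The initial state is *good* and pays $1$. The *bad* states $b_1,\dots,b_n$ pay $0$. Draw a secret $a^\star\in\mathcal A_1^n$ uniformly. Under $P^\star$, the good state is absorbing. From $b_j$, the system moves to the good state with probability $\rho+\delta+\varepsilon\mathbb 1\{a_1=a_j^\star\}$, and otherwise to a uniform bad state.

**Step 1: Decomposing the gap.** Let $Q$ be the kernel obtained by moving mass $\rho$, in every row, from the good state to the uniform law on the bad states. Under $Q$, it is optimal to play the secret. The difference $d_t$ between the optimal values of the good state and a bad state satisfies

$$d_t=1+(1-\rho-\delta-\varepsilon)d_{t+1},\qquad d_{H+1}=0.$$

Since $d_t\ge0$, backward induction shows that $Q$ is the worst kernel for this policy. Let $E_t$ be the event that $s_t$ is bad and agent 1 misses its secret. Evaluating any $\pi$ under $Q$ gives

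$$\mathrm{gap}(\pi,s_1)\ge\varepsilon\sum_td_{t+1}\Pr\nolimits_{\pi,Q}(E_t).\tag{4}$$

The probability $\mu_t$ that $s_t$ is bad satisfies $\mu_1=0$ and

$$\rho+(1-3\delta)\mu_t\le\mu_{t+1}\le\rho+(1-\delta)\mu_t.$$

Thus $\mu_t\le\mu$. At least $H/4$ steps satisfy both $t-1\ge H/8$ and $H-t\ge H/8$. Since $H\ge1/\delta$ and $(1-e^{-3/8})/3\ge1/10$, these steps have $d_{t+1}\ge1/(10\delta)$ and $\mu_t\ge\mu/10$. Fix such a $t$.

**Step 2: Markov policies.** Take $\varepsilon=\delta$. Then

$$\Pr(E_t)\ge\frac\mu{10}\cdot\frac1n\sum_j\big(1-\pi_{1,t}(a_j^\star|b_j)\big).$$

The average over $a^\star$ is at least $\mu/20$, so (4) gives an average gap of at least $\mu H/800$.

If kernels may depend on $t$, draw an independent secret at each step. The same bound then holds for all policies, since the current secret is independent of the history.

**Step 3: General policies.** Let $F_{j,a}$ be the indicator that $s_t$ is bad, multiplied by the probability that $\pi_1$ would avoid $a$ if $s_t$ were replaced by $b_j$. Given the earlier history and that $s_t$ is bad, $s_t$ is uniform on the bad states. Hence $\Pr(E_t)=\frac1n\sum_j\mathbb EF_{j,a_j^\star}$.

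Fix $j$ and the other secrets. Let $P_a$ be the trajectory law under $Q$ when $a_j^\star=a$. Let $P_0$ be the law with the $\varepsilon$ term removed at $b_j$. The bounds on $\mu_t$ also hold under $P_0$, so $b_j$ is visited at most $H\mu/n$ times in expectation. Since $\mathrm{kl}(\delta,\delta+\varepsilon)\le2\varepsilon^2/\delta$, the chain rule gives the second of the bounds

$$\frac1{A_1}\sum_a\mathbb E_0F_{j,a}\ge\frac\mu{20},\qquad\frac1{A_1}\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{2\varepsilon^2H\mu}{\delta nA_1}.$$

Pointwise, $P_0\le2P_a+2(\sqrt{P_0}-\sqrt{P_a})^2$, and $\sum(\sqrt{P_0}-\sqrt{P_a})^2\le\mathrm{KL}(P_0\|P_a)$. Therefore $\mathbb E_aF_{j,a}\ge\frac12\mathbb E_0F_{j,a}-\mathrm{KL}(P_0\|P_a)$.

Choose $\varepsilon=\min\{\delta,\sqrt{\delta nA_1/(160H)}\}$. The average of $\Pr(E_t)$ is then at least $\mu/80$. By (4), the average gap is at least $c\mu H\min\{1,\sqrt{nA_1/(\delta H)}\}$. Considering $\rho H\le1$ and $\rho H\ge1$ separately gives the claim. ∎

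### B.2 Proof of Theorem 2

We use the following consequence of Rubinstein (2016, Corollary 1.9). There are $\epsilon\in(0,1)$ and $c_0>0$ such that, for large $n$, any randomized algorithm that finds an $\epsilon$-Nash equilibrium with probability at least $2/3$ in every $n$-player binary-action game $u$ with payoffs in $[0,1]$ needs at least $2^{c_0n}$ payoff queries.

Put $\eta=\epsilon/8$, $\gamma=\eta/2$, $d=\lceil100n^2/\eta^2\rceil$ and $m=nd+1$. For a mixed profile $x\in[0,1]^n$, let $\Delta_{i,b}(x)=u_i(b,x_{-i})-u_i(x)$. This function is multilinear and $2$-Lipschitz in $\ell_1$.

**Step 1: Construction.** Replace each player $i$ by a group of binary-action agents $(i,l)$, $l\in[d]$. Let $\hat x(\mathbf a)$ be the vector of action frequencies of the groups.

Draw a list $\omega$ of $T$ independent uniform elements of $[d]^n$. Each element selects one agent from each group. Let $\hat u_i(b;\mathbf a)$ be the average of $u_i(b,\cdot)$ over the $T$ selected action profiles of the other groups. Call $\omega$ *accurate* if

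$$|\hat u_i(b;\mathbf a)-u_i(b,\hat x_{-i}(\mathbf a))|\le\eta\quad\text{for all }i,b,\mathbf a.$$

By Hoeffding's inequality and a union bound, some $T=O(n^3)$ makes this event have probability at least $0.99$. Put

$$X_{i,b}(\mathbf a)=\frac1d\sum_l\big[\hat u_i(b;\mathbf a)-\hat u_i(a_{i,l};\mathbf a)\big].$$

Call $\mathbf a$ *marked* if every $X_{i,b}(\mathbf a)\le6\eta$. For accurate $\omega$ we have $|X_{i,b}-\Delta_{i,b}(\hat x)|\le2\eta$, so a marked profile gives an $\epsilon$-Nash equilibrium $\hat x$.

The remaining agent is a *referee* with actions $(i,b)$ and "claim". There are two states, good (initial) and bad, both absorbing under $P^\star$. Every reward is $1/2$, with the following adjustments.

- At the good state, the referee gains $\gamma$.
- At the bad state under $(i,b)$, each agent $(i,l)$ pays the referee $[\hat u_i(b;\mathbf a)-\hat u_i(a_{i,l};\mathbf a)]/(2d)$.
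- At the bad state under "claim", the referee gains $\gamma$ if $\mathbf a$ is marked.

**Step 2: Best responses.** Let $\omega$ be accurate, and fix a history ending at the bad state. The current actions are independent. Agent $(i,l)$ secures expected reward $1/2$ by maximizing $\mathbb E\hat u_i(\cdot;\mathbf a)$, which depends only on the other groups.

Let $x=\mathbb E\hat x$. If some $\Delta_{i,b}(x)\ge3\eta$, multilinearity gives $\mathbb EX_{i,b}\ge\eta$, so the referee can gain $\gamma$ in expectation. Otherwise, note that $\mathbb E\|\hat x-x\|_1\le n/(2\sqrt d)\le\eta/20$. With probability at least $0.9$, we then have $\|\hat x-x\|_1\le\eta/2$, and $\mathbf a$ is marked. So "claim" gains at least $0.9\gamma$.

These responses work at every history, whatever nature does. The best-response values of the $m$ agents therefore sum to at least $mH/2+0.9\gamma H$.

**Step 3: Values of the profile.** Let $\nu^\circ$ leave the good state with probability $\rho$ per step and never return. Let $p$ be the probability that $\pi$ ever plays a marked profile at the bad state under $\nu^\circ$. The payments cancel, so the robust values sum to at most $mH/2+\gamma/\rho+\gamma Hp$. As $\rho H\ge10$,

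$$m\cdot\mathrm{gap}(\pi,s_1)\ge\gamma H(0.8-p)\quad\text{for accurate }\omega.\tag{5}$$

**Step 4: Reduction.** Draw $\omega$ and simulate the learner's training, which needs no queries. Run the profile of a uniformly random episode under $\nu^\circ$, and output $\hat x$ at the first marked profile played at the bad state.

This uses at most $2nTH$ queries. Since $m=\Theta(n^3)$, that is less than $2^{c_0n}$ for small $c$ and large $n$. Hence, for some $u$, the probability that $\omega$ is accurate and a marked profile is played is below $2/3$. Gaps are nonnegative, so (5) gives

$$m\,\mathbb E[\mathrm{gap}]\ge\gamma H(0.8\cdot0.99-2/3)\ge\gamma H/10.$$

Some fixed $\omega$ attains this bound. ∎

### B.3 Proof of Theorem 3

The states are $0,1,2$. State $0$ is initial, is absorbing under $P^\star$, and pays $1$ to both agents. From states $1$ and $2$, the next state is $1$ with probability $p\in[\rho,1-\rho]$ and is $2$ otherwise.

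Each agent chooses "fight", "award 1" or "award 2". At a state $s\in\{1,2\}$, a prize of $1$ goes to agent $j$ if both choose "award $j$", and to agent $s$ otherwise. The other agent gets $0$.

Let $U_i(p)$ be agent $i$'s expected robust value, averaged over episodes. Always fighting secures $w_iH$, where $w_1=p-\rho$ and $w_2=1-p-\rho$. The regret assumption therefore gives

$$U_i(p)\ge(w_i-\rho/2)H.\tag{6}$$

If $|p-p'|\le2\rho$, one nature is admissible in both games. It moves from state $0$ to state $1$ with probability $\rho$, and it uses $(p+p')/2$ elsewhere. Thus

$$U_1(p')+U_2(p)\le H+1/\rho.\tag{7}$$

Let $p_j=(2j+1)\rho$ for $0\le j\le n$, where $n+1=\lfloor1/(2\rho)\rfloor$. Then $1-3\rho<p_n\le1-\rho$. By (6), and (7) with $p'=p$,

$$U_1(p_0)\le\tfrac52\rho H+1/\rho,\qquad U_2(p_n)\le\tfrac92\rho H+1/\rho.$$

Add these to the $n$ instances of (7) with $(p',p)=(p_{j+1},p_j)$, and divide by $n+1$. For some $p=p_j$,

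$$U_1(p)+U_2(p)\le H-2\rho H(1-7\rho)+2/\rho\le(1-\rho)H.$$

Put $x_1=U_1(p)/H+\rho/2$ and $x_2=1-x_1$. Then $x_i\ge U_i(p)/H+\rho/2\ge w_i$ for both agents. Let $\pi^\circ$ award the prize to agent 1 at the steps with $\lfloor tx_1\rfloor>\lfloor(t-1)x_1\rfloor$, and to agent 2 otherwise. After a deviation, both agents fight forever.

Conforming gives agent $i$ at least $x_i|I|-1$ on every interval $I$, which proves the bound on values.

After a deviation by $i$ at step $t$, let nature move from state $0$ to the rival's state with probability $\rho$, and lower the probability of state $i$ to $w_i$ elsewhere. From step $t$ on, the deviator expects at most $1+(H-t)w_i+1/\rho$. Conforming would give at least $(H-t)w_i-1$. The coupling in Step 3 of Appendix C.1 now bounds the gap by $2+1/\rho$. ∎

## C Proofs of the Guarantees

### C.1 Proof of Theorem 4

Fix agent $i$ and write $r_t=r_i(z_t)$. Take $(w,\psi,q)$ from Lemma 8, and take $R$ from Lemma 9 with $D=D_i$.

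**Step 1: Conforming play.** At any step, let $(g_j,v_j,y_j)$ be the plan of agent $j$'s auditor. Let $x$ be a Nash equilibrium of the one-shot game with payoffs $(y_j(s_t,\cdot))_j$. An equilibrium gives each player at least its minmax value. By (2),

$$\mathbb E_{\mathbf a\sim x}\,y_j(s_t,\mathbf a)\ge\mathrm{val}_j(y_j(s_t,\cdot))\ge g_j+v_j(s_t).$$

So every $c_{j,t}(M)$ has mean at most $1$ under $x$. There are at most $mH$ pairs $(j,M)$, and the minimizing joint action therefore increases $\sum_{j,M}\Phi_{j,M}$ by at most $mH$. Hence

$$\sum_{\tau\le t}\prod_{u=\tau}^tc_{i,u}(M)=\Phi_{i,M}(t)\le mH^2\le e^\iota,$$

and condition (10) of Lemma 9 always holds. This argument uses only (2), so it applies even if agent $i$'s nature lies outside the other agents' uncertainty sets.

The certificate $(\psi,q)$ has gain $w$ and is valid under every nature of agent $i$. By Lemma 9, with probability at least $1-1/H$,

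$$\sum_{t\in I}r_t\ge w|I|-R\quad\text{for all intervals }I\subseteq[H].\tag{8}$$

**Step 2: Play after a deviation.** Suppose $i$ first deviates at step $\tau$. From then on, let nature use a minimizer $Q^\circ(z)$ in $\sigma_{i,z}[\psi]$. Put

$$\tilde\psi=\max\psi-\psi,\qquad\tilde q=1+\max\psi-q.$$

Since $\min\psi=0$, this pair is a certificate for the Stage 3 auditor. It is valid, with equality, whatever agent $i$ does. Its gain is $1-w$, because

$$\widetilde{\mathrm{val}}_i(\tilde q(s,\cdot))=1+\max\psi-\mathrm{val}_i(q(s,\cdot))=1-w+\tilde\psi(s).$$

Given the history, agent $i$'s action is independent of the others' actions. By (2) and the choice of their strategy, $c_t(M)$ has conditional mean at most $1$. Ville's inequality, with a union bound over starting times and $M$, shows that (10) fails with probability at most $H^2e^{-\iota}\le1/(3H)$. Lemma 9, applied to the rewards $1-r_t$, yields

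$$\mathbb E\Big[\sum_{t>\tau}r_t\ \Big|\ \text{history up to }s_{\tau+1}\Big]\le(H-\tau)w+R+1.\tag{9}$$

**Step 3: Comparison.** Fix a deviation $\pi_i'$ and a nature $\nu$. Let $\nu'$ follow $\nu$ until the first deviation and use $Q^\circ$ from then on.

Generate a complete conforming trajectory under $(\pi,\nu)$. At each step, also draw an action from $\pi_i'$ using fresh randomness. Let $\tau$ be the first step at which this draw differs from the prescribed action, with $\tau=H+1$ if there is none. Up to the draw at step $\tau$, this process has the law of play under $(\pi_i'\times\pi_{-i},\nu')$.

Put $Z=\mathbb E[\sum_{t<\tau}r_t+(H-\tau)_+w]$. By (9), the deviation earns at most $Z+R+2$ under $\nu'$. Inequality (8) covers all intervals simultaneously, including the random interval $(\tau,H]$. So conforming earns at least $Z-R-1$ under $\nu$. Consequently,

$$V_i^{\pi_i'\times\pi_{-i}}(s_1)\le\mathbb E_{\pi,\nu}\sum_{t=1}^Hr_t+2R+3.$$

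Take the infimum over $\nu$ and the supremum over $\pi_i'$. ∎

### C.2 Key Lemmas

**Lemma 8 (Minmax reward per step).** There are $w\in[0,1]$ and $\psi\in[0,D_i]^{\mathcal S}$ with $\min\psi=0$ such that $q(z)=r_i(z)+\sigma_{i,z}[\psi]$ satisfies $\mathrm{val}_i(q(s,\cdot))=w+\psi(s)$ for all $s$.

*Proof.* For $u\in[0,D_i]^{\mathcal S}$, put

$$F(u)(s)=\mathrm{val}_i\big(r_i(s,\cdot)+\sigma_{i,(s,\cdot)}[u-\min u]\big).$$

Nature can put mass $\kappa_i$ on a minimizer of $u$. Hence $0\le F(u)\le1+(1-\kappa_i)D_i\le D_i$. The map $F$ is continuous, so Brouwer's theorem gives a fixed point $u$. Take $w=\min u$ and $\psi=u-w$. Finally, $w+\max\psi=\max F(u)\le1+\max\psi$, so $w\le1$. ∎

**Lemma 9 (Auditing on all intervals).** There is $R=O(SA\sqrt{DH}\,\iota^{5/2})$ with the following property. Suppose a fixed certificate of gain $w$, not necessarily in $\Theta$, is valid. Outside an event of probability at most $1/(3H)$, the condition

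$$\sum_{t\in I}\log c_t(M)\le\iota\quad\text{for all intervals }I\text{ and all }M\in\Lambda\tag{10}$$

implies that $\sum_{t\in I}r_t\ge w|I|-R$ for all intervals $I$.

*Proof.* **Step 1: A good certificate survives.** Round $\psi$ up and $q$ down to $H^{-1}\mathbb Z$. The result $\theta^\star\in\Theta$ is valid and has gain at least $w-2/H$.

Whenever $\theta^\star\in W_t$, (1) gives $\mathbb E[e_t(M)\mid\text{past},z_t]\le1$. For each starting time and each $M$, the product of $e_t(M)$ over the steps with $\theta^\star\in W_t$ is thus a nonnegative supermartingale. By Ville's inequality, $\theta^\star$ dies with probability at most $H^2e^{-\iota}\le1/(3H)$.

Assume that it survives and that (10) holds. If $g(\theta^\star)\le1/J$, then $w|I|\le H/J+2$, and (13) below is immediate. Otherwise, let $g^\star\ge1/J$ be the largest level strictly below $g(\theta^\star)$. The auditor's level never increases and never falls below $g^\star$. Moreover, $g^\star\ge w-2/H-1/J$.

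**Step 2: Charging errors to certificates.** Call a maximal time interval with constant $(g,\ell)$ a *phase*. At a fixed level, $\mathcal C$ shrinks and $\ell$ does not increase. Each level therefore has at most $1+\log_2|\Theta|$ phases.

At the start of a phase, the maximality of $\ell$ gives $|\mathcal C|<4SA\ell$. Each completed plan removes at least $\ell$ of these certificates. So a phase has at most $4SA$ plans, and a level has at most $N$.

For any $\theta$ and any interval $I$,

$$\sum_{t\in I:\,\theta\in W_t}\log e_t(M)\le\iota+1.$$

Indeed, $\theta$ was alive before the last term was added, and that term is at most $\log2$. For $I$ inside a phase, sum this inequality over the fewer than $4SA\ell$ certificates of the phase. Each step is counted exactly $\ell$ times, so $\sum_{t\in I}\log e_t(M)\le4SA(\iota+1)$. For $I$ inside one level, it follows that

$$\sum_{t\in I}\log e_t(M)\le N(\iota+1).\tag{11}$$

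**Step 3: Rewards at one level.** By (3),

$$e_t(M)c_t(M)=\frac{M-r_t-v(s_{t+1})}{M-g-v(s_{t+1})}\cdot\frac{M-g-v(s_{t+1})}{M-g-v(s_t)}.$$

By the mean value theorem, the logarithm of the first factor is $(g-r_t)/\xi$ for some $\xi\in[M-B,M]$. Since $M\ge2B$ and $|g-r_t|\le1$, it is at least $(g-r_t)/M-2B/M^2$.

Over consecutive steps of one plan, the second factors telescope to a number that is at least $1/2$. Combining this with (10) and (11), for $I$ inside level $g$,

$$\sum_{t\in I}(g-r_t)\le M\big(N(\iota+1)+\iota+N\big)+\frac{2B|I|}M\le4MN\iota+\frac{2B|I|}M.\tag{12}$$

**Step 4: Summing over levels.** Split an arbitrary interval $I$ into the intervals $I_j$, $j\in[J]$, spent at level $g^\star+(j-1)/J$. Apply (12) to $I_j$ with $M=2BJ/j$. The last term becomes $j|I_j|/J$, so

$$\sum_{t\in I_j}(g^\star-1/J-r_t)\le8BJN\iota/j.$$

Summing over $j$ gives

$$\sum_{t\in I}(w-r_t)\le8BJN\iota(1+\log H)+2H/J+2.\tag{13}$$

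Let $R$ be the smaller of $H$ and the right-hand side. If $H\ge BN$, then $J\le2\sqrt{H/(BN)}$. Otherwise $H\le\sqrt{BNH}$. In both cases $R=O(\sqrt{BNH}\,\iota^2)$.

Since $|\Theta|\le(BH+1)^{2SA}$, we have $N=O(S^2A^2\iota)$ when $D\le H$. When $D>H$, we have $R\le H\le\sqrt{DH}$. ∎

### C.3 Auxiliary Lemma

**Lemma 10 (Plans exist).** In every planning operation at a positive level, some $v\in[0,D]^{\mathcal S}$ satisfies (2).

*Proof.* By (1), $y_\theta(z,\cdot)$ is monotone, commutes with adding constants, and satisfies $y_\theta(z,\psi)\ge q(z)$. Put $Tv(s)=\mathrm{val}(Y((s,\cdot),v))-g$. The map $T$, clipped to $[0,D]$, is monotone. By Tarski's theorem it has a fixed point $v\in[0,D]^{\mathcal S}$.

For each $z$, at most $2\ell-2$ members of $\mathcal C$ have $y_\theta(z,v)>Y(z,v)$. Since $|\mathcal C|>SA(2\ell-2)$, some $\theta=(\psi,q)\in\mathcal C$ has $y_\theta(z,v)\le Y(z,v)$ for all $z$.

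Let $\beta=\max\{0,\max_s(\psi(s)-v(s))\}$. Since $v\ge\psi-\beta$ and $g(\theta)>g$,

$$Tv(s)\ge\mathrm{val}(q(s,\cdot))-\beta-g>\psi(s)-\beta\quad\text{for all }s.$$

If $\beta>0$, a state attaining $\beta$ has both $Tv(s)>v(s)$ and $D\ge\psi(s)>v(s)$. This contradicts the fixed-point property. Hence $\beta=0$ and $Tv>\psi\ge0$. It follows that $v=\min\{D,Tv\}\le Tv$, which is (2). ∎

### C.4 Proofs of the Corollaries

**Corollary 5.** The lower bounds are Theorem 1. Executing ANP in every episode gives the upper bound $\tilde O(SA\sqrt{H/\rho})$, and the bound $H$ is trivial.

Under any nature, the trajectory can be coupled with the nominal one so that they differ with probability at most $\rho H$. The robust gap therefore exceeds the nominal gap by at most $\rho H^2$. Multi-Nash-VI (Liu et al., 2021) executes Markov profiles and has nominal Nash regret $\tilde O(\sqrt{H^4S^2AK})$. It needs rewards only at visited pairs. So both prices are at most $\rho H^2$. ∎

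**Corollary 6.** Suppose $f'(\infty)<\infty$. Convexity gives $f(x+x')\le f(x)+x'f'(\infty)$ for $x>0$ and $x'\ge0$. For all $P$, $s'$ and $\kappa\in(0,1)$, it follows that

$$D_f\big((1-\kappa)P+\kappa\delta_{s'}\,\big\|\,P\big)\le f(1-\kappa)+\kappa f'(\infty).$$

The right-hand side tends to $0$ with $\kappa$. So the balls are $\kappa$-shifting for some $\kappa$ depending only on $f$ and the radii, and Theorem 4 applies.

Suppose $f'(\infty)=\infty$. A ball around a point mass then contains only that point mass. Consider the deterministic games in which one secret first action of an agent leads to an absorbing state with reward $1$, and all its other actions lead to an absorbing state with reward $0$. Any profile has gap at least $(H-1)/2$ in one of them. The same example applies to non-robust games. ∎

**Corollary 7.** Assume $1/\kappa\le H$, since otherwise the bound is trivial. Put $L_0=\lceil\kappa^{-1}\log H\rceil$ and $L=L_0+\lceil(SAH)^{2/3}\kappa^{-1/3}\rceil$.

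Cut the episode into blocks of length $L$, with the last possibly shorter, and erase all memory between blocks. Within a block, prescribe a fixed joint action for the first $L_0$ steps, and then start ANP with horizon parameter $L$. A deviation at any step triggers Stage 3 until the block ends. The proof of Theorem 4 loses at most an additional $L_0$ in (8). A block viewed as a separate game therefore has gap at most $\Gamma=\tilde O(SA\sqrt{L/\kappa})$ from every state.

Write $\mathrm{sp}(U)=\max U-\min U$. During the first $L_0$ steps of a block, and just after them, an agent's conforming continuation value $U_t$ depends only on the time and the state. Definition 1 gives $\mathrm{sp}(U_t)\le1+(1-\kappa)\,\mathrm{sp}(U_{t+1})$ at these steps. At the start of a block, the span is thus at most $1/\kappa+(1-\kappa)^{L_0}H\le1/\kappa+1$.

Suppose that, at the start of the next block, the conforming value is $U$ and the best-response value is at most $U+E$. From any history in the current block, a deviator's robust value is at most its best value within the block plus $\max U+E$. The conforming value is at least its value within the block plus $\min U$.

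By backward induction, each later block adds at most $\Gamma+1/\kappa+1$ to the gap. The current block adds at most $L+1/\kappa+1$. There are at most $H/L$ later blocks, so the total is

$$L+\frac1\kappa+1+\frac HL\Big(\Gamma+\frac1\kappa+1\Big)=\tilde O\big((SAH)^{2/3}\kappa^{-1/3}\big).\qquad\blacksquare$$
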